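# Nearly deepest scatter matrices and their optimal modulus of continuity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much of the stability of the projection based scatter depth can be passed on to an estimator in dimension $d$. For the logarithmic outlyingness, we construct an affine equivariant scatter functional whose outlyingness is at most ten times the minimum and which is Lipschitz in the logarithms of the projected scales, with constant $Cd$. Both properties hold at every distribution whose projected scales are bounded away from zero and infinity. Without any symmetry assumption, the functional inherits $\sqrt n$ consistency, bounded sensitivity and a high breakdown point whenever the univariate scale has them uniformly over directions.

The factor $d$ is unavoidable. Let the scale be the median absolute deviation, fix $B\ge10$, and consider all functionals whose outlyingness is at most $B$ times the minimum. On the $\varepsilon$-contamination neighborhood of the standard normal, $\varepsilon\le1/10$, their best modulus of continuity in relative operator norm has exact order $\min\{\varepsilon,d\delta\}$, where $\delta$ is the total variation or halfspace distance. For fixed $\varepsilon$, none of them can be estimated consistently, uniformly on this neighborhood, from $o(d\log d)$ observations. In contrast with location, no Fisher consistent scatter functional has a dimension-free modulus on a halfspace neighborhood of the normal. It follows that the unit ball of the operators on $\ell_2$ is not an absolute uniform retract.

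*AMS 2020 Subject Classification:* Primary 62G35; Secondary 62H12, 46B80.

*Key words and phrases:* Scatter depth; projection pursuit; modulus of continuity; maximum bias; Lipschitz selection; high dimension.

## 1 Introduction

A depth function ranks the values of a parameter by their fit to a distribution, and the best ranked value serves as a median. For scatter, Maronna, Stahel and Yohai [12] compare $\sqrt{u^T\Sigma u}$ with a robust scale $\sigma(F_u)$ of each projection and minimize the worst discrepancy. Tyler [22] studied the breakdown point of this estimator. Zuo [26] turned its criterion into a depth, whose theory was developed by Zhou and Dang [25]. Related depths appear in Zhang [24], Chen, Gao and Ren [4], and Paindaveine and Van Bever [17]. A main attraction of deepest matrices is that their bias under contamination does not grow with the dimension.

Zhou and Dang [25] establish continuity, bounded influence and $\sqrt n$ consistency of the *depth* at general distributions. Their asymptotic results for the *deepest matrix* require $\sigma(F_u)^2$ to be a quadratic form in $u$. This holds at elliptical laws, but contamination usually destroys it. Their theory therefore does not say whether two almost identical contaminated populations receive almost the same scatter matrix. Minimum distance functionals can behave badly away from the model (Donoho and Liu [7]), and Davies [6] argues that a robust functional should be stable on a whole neighborhood.

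The standard constructions do not combine such stability with small bias. Tyler's M-estimator [21] has influence of order $d$ at elliptical laws, but breakdown point at most $1/d$. He and Simpson [9] show that local linearity is incompatible with minimax bias in high dimension. The inertia ellipsoid of a convex body is equivariant and Lipschitz with constant of order $d$ [13], but it misjudges a round cylinder by a factor of order $\sqrt d$. The Steiner point is a Lipschitz selection from convex sets [19], but it is not affine equivariant.

We show that nearly maximal depth and Lipschitz continuity can be had together, and we find the exact dependence on $d$. Section 2 constructs the estimator and gives its large and finite sample properties. Section 3 proves the matching lower bound. For every nearly deepest functional, moving a fraction of order $1/d$ of the outliers can change the matrix by as much, in order of magnitude, as all the outliers together. That section also treats sample size and arbitrary Fisher consistent functionals. Section 4 lists what remains open.

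The construction uses the $\ell$-ellipsoid of Figiel and Tomczak-Jaegermann [8] and entropic smoothing [16]. Averaging an upper envelope is an idea borrowed from the Steiner point. The lower bounds use the fingerprinting method of Bun, Ullman and Vadhan [3], in the form developed for private covariance estimation in [11, 15, 18].

## 2 A Lipschitz scatter estimator of nearly maximal depth

### 2.1 Definitions

Let $\mathcal M$ be the set of $d\times d$ positive definite matrices. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_1$ for the trace norm. The letters $c,C$ denote positive absolute constants that may change between occurrences.

A *profile* is a function $s$ on $\mathbb R^d$ with $s(tu)=|t|s(u)$ that is bounded between two positive constants on the unit sphere. The distance between profiles is
$$\rho(s,s')=\sup_{u\ne0}\big|\log\{s(u)/s'(u)\}\big|.$$
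We identify $\Sigma\in\mathcal M$ with the profile $s_\Sigma(u)=\sqrt{u^T\Sigma u}$.

Let $\sigma$ be a translation invariant and scale equivariant scale, and let $F_u$ be the law of $u^TX$ for $X\sim F$. Then $s_F(u)=\sigma(F_u)$ is a profile exactly when

**(C1)** $\quad 0<\inf_{\|u\|=1}\sigma(F_u)\le\sup_{\|u\|=1}\sigma(F_u)<\infty.$

The outlyingness and depth of $\Sigma$ are
$$O(\Sigma,F)=\rho(s_F,\Sigma),\qquad D(\Sigma,F)=1/\{1+O(\Sigma,F)\}.$$
This is the depth of [25] with Tyler's discrepancy $g=|\log|$. The other choices of $g$ considered there only rescale the deepest matrices [22].

Put $r(s)=\min_\Sigma\rho(s,\Sigma)$. The minimum exists by compactness, and $|r(s)-r(s')|\le\rho(s,s')$. For $B\ge1$, call a functional $V$ *$B$-deep* if $O(V(F),F)\le B\,r(s_F)$. By the triangle inequality, such a functional has the dimension-free bias bound
$$\rho(V(F),\Sigma)\le(B+1)\rho(s_F,\Sigma)\qquad\text{for all }\Sigma\in\mathcal M.\tag{1}$$

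If $\lambda_i$ are the eigenvalues of $\Sigma^{-1}\Sigma'$, then $\rho(\Sigma,\Sigma')=\frac12\max_i|\log\lambda_i|$. We also use the Riemannian distance
$$\rho_2(\Sigma,\Sigma')=\tfrac12\Big(\sum_i\log^2\lambda_i\Big)^{1/2},\qquad \rho\le\rho_2\le\sqrt d\,\rho .$$
Its geodesics are $\Sigma_t=Ae^{2tH}A^T$ with $H$ symmetric, and they also have constant speed for $\rho$. The space $(\mathcal M,\rho_2)$ has nonpositive curvature, which gives two standard facts (see [2, Chapter 6] and [20]).

**(G1)** If $f$ is continuous and geodesically convex, then $J=f+\rho_2^2(\cdot,\Sigma_0)$ has a unique minimizer $T$, and $J(\Sigma)\ge J(T)+\rho_2^2(\Sigma,T)$ for all $\Sigma$.

**(G2)** $\rho_2^2(T',\Sigma)+\rho_2^2(T,\Sigma')-\rho_2^2(T,\Sigma)-\rho_2^2(T',\Sigma')\le2\rho_2(T,T')\rho_2(\Sigma,\Sigma')$.

Suppose now that $s$ is a norm, with dual norm $s^*$. Let $\Omega$ be the disjoint union of two copies of the unit sphere. Define the residual $\phi_\Sigma$ to be $\log(s_\Sigma/s)$ on the first copy and $\log(s_{\Sigma^{-1}}/s^*)$ on the second. Duality reverses order and preserves $\rho$, so
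$$\sup_\Omega\phi_\Sigma=\sup_\Omega|\phi_\Sigma|=\rho(s,\Sigma).\tag{2}$$
Along a geodesic, $u^T\Sigma_t^{\pm1}u$ is a nonnegative combination of exponentials in $t$. Hence each value of $\phi_\Sigma$, and also $\rho(s,\Sigma)$, is geodesically convex in $\Sigma$.

Two norms at distance $\delta$ are joined by the path of norms
$$s_t=\max\{e^{-t\delta}s,\ e^{-(1-t)\delta}s'\},\qquad \rho(s_t,s_{t'})\le|t-t'|\delta,\qquad t,t'\in[0,1].\tag{3}$$

### 2.2 A pilot matrix

For a norm $s$, define a depth region and its upper envelope by
$$\mathcal R(s)=\{\Sigma:\rho(s,\Sigma)\le2r(s)\},\qquad \bar s=\max_{\Sigma\in\mathcal R(s)}s_\Sigma .$$

**Lemma 2.1** *For norms $s,s'$ we have $\rho(\bar s,\bar s')\le9\rho(s,s')$.*

PROOF OF LEMMA 2.1. Put $\delta=\rho(s,s')$ and $r'=r(s')$. For $\Sigma\in\mathcal R(s)$, the number $x=\rho(s',\Sigma)$ is at most $2r'+3\delta$. If $x\le2r'$, then $\Sigma\in\mathcal R(s')$. Otherwise, move $\Sigma$ toward a minimizer of $\rho(s',\cdot)$ through the fraction $(x-2r')/(x-r')$ of the geodesic. By convexity the new point lies in $\mathcal R(s')$. The $\rho$-distance traveled is at most
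$$(x-2r')\frac{x+r'}{x-r'}\le3(x-2r')\le9\delta .$$
Thus $\bar s\le e^{9\delta}\bar s'$. Exchanging $s$ and $s'$ finishes the proof. □

Let $Z\sim N(0,I)$. For a norm $s$, let $L(s)$ minimize
$$E\,s(\Sigma^{-1/2}Z)^2+\log\det\Sigma .$$
In terms of $M=\Sigma^{-1/2}$, this criterion is $f_s(M)-2\log\det M$, where $f_s(M)=E\,s(MZ)^2$ is smooth and convex on $\mathcal M$. The criterion is strictly convex and coercive, so the minimizer exists and is unique. It satisfies
$$Df_s(M)[H]=2\operatorname{tr}(M^{-1}H)\quad\text{for symmetric }H,\qquad f_s(M)=d.\tag{4}$$
The second identity is the case $H=M$ of the first. Since $\Sigma^{-1/2}Z\sim N(0,\Sigma^{-1})$, we have $L(s\circ A^T)=AL(s)A^T$ for nonsingular $A$.

**Lemma 2.2** *For norms $s,s'$ at distance $\delta$,*
$$\rho_2(L(s),L(s'))\le\min\Big\{Cd\delta,\ \sqrt{(e^{2\delta}-1)d}\Big\}.$$

PROOF OF LEMMA 2.2. By equivariance assume $L(s)=I$. Let $M=L(s')^{-1/2}$ have eigenvalues $m_i$, and put $H=M-I$. Convexity and (4) give
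$$d+2\sum_i(m_i-1)\le f_s(M)\le e^{2\delta}f_{s'}(M)=e^{2\delta}d.$$
Exchanging $s$ and $s'$ gives the same bound with $1/m_i$ in place of $m_i$. Adding the two and using $m+1/m-2\ge\log^2m$ proves the second estimate.

For the first estimate, (3) allows us to assume $\delta\le c/d$. Differentiating the normal density gives
$$Df_s(I)[H]=E\{s(Z)^2(Z^THZ-\operatorname{tr}H)\},$$
and likewise for $s'$. The squared Lipschitz constant of $s$ is at most $E\,s(Z)^2=d$. The Gaussian Poincaré inequality therefore gives $E\,s(Z)^4\le5d^2$. Also $\operatorname{Var}(Z^THZ)=2\|H\|_F^2$. By (4), convexity of $f_{s'}$ and the Cauchy–Schwarz inequality,
$$\frac{2\|H\|_F^2}{1+\|H\|_F}\le2\operatorname{tr}(H-M^{-1}H)\le Df_s(I)[H]-Df_{s'}(I)[H]\le Cd\delta\|H\|_F .$$
For small $c$ this yields $\|H\|_F\le Cd\delta\le1/2$. Hence $\rho_2(L(s),L(s'))=\|\log(I+H)\|_F\le2Cd\delta$. □

The *pilot matrix* of $s$ is $\Sigma_0=L(\bar s)$. It need not be deep, but its eigenvalues are accurate in mean square.

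**Lemma 2.3** *Let $s$ be a norm, $r=r(s)$ and $h=\min\{r,1\}$. There is $\Sigma_1\in\mathcal M$ with*
$$\rho(s,\Sigma_1)\le7r,\qquad\rho_2(\Sigma_1,\Sigma_0)\le6h\sqrt d .$$
*Moreover, $\rho_2(\Sigma_*,\Sigma_0)\le12r\sqrt d$ for every minimizer $\Sigma_*$ of $\rho(s,\cdot)$.*

PROOF OF LEMMA 2.3. Assume $\Sigma_*=I$. Every $\Sigma\in\mathcal R(s)$ has $\rho(\Sigma,I)\le3r$, so $\|\Sigma-I\|\le e^{6r}-1$. The convex function $\bar s^2$ is differentiable almost everywhere. Its gradient at such a point $x$ is $2\Sigma x$, where $\Sigma\in\mathcal R(s)$ attains the maximum defining $\bar s(x)$.

Put $M=\Sigma_0^{-1/2}$. Since $I\in\mathcal R(s)$, (4) gives $\|M\|_F^2\le f_{\bar s}(M)=d$. It also gives
$$\operatorname{tr}\{(M^{-1}-M)H\}=E\big\langle\tfrac12\nabla\bar s^2(MZ)-MZ,\ HZ\big\rangle\le(e^{6r}-1)\sqrt d\,\|H\|_F .$$
Take $H=M^{-1}-M$ and write the eigenvalues of $\Sigma_0$ as $e^{2\ell_i}$. Then
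$$\sum_i4\sinh^2\ell_i\le(e^{6r}-1)^2d .$$

Obtain $\Sigma_1$ from $\Sigma_0$ by clipping each $\ell_i$ to $[-6r,6r]$. Then $\rho(\Sigma_1,I)\le6r$, so $\rho(s,\Sigma_1)\le7r$. Since $\sinh(a+x)\ge xe^a/2$ for $a,x\ge0$,
$$\rho_2^2(\Sigma_1,\Sigma_0)=\sum_i(|\ell_i|-6r)_+^2\le(1-e^{-6r})^2d\le36h^2d .$$
The last assertion follows from $\rho_2(I,\Sigma_1)\le6r\sqrt d$. □

### 2.3 The estimator and its continuity

We correct the pilot by minimizing a smoothed outlyingness near it. Fix a tuning constant $K>2$.

Let $s$ be a norm with $r(s)>0$. Put $h=\min\{r(s),1\}$ and $p=Kd/h$. Let $\nu$ be the probability measure on $\Omega$ that gives mass $1/2$ to each sphere, with densities proportional to $s^{-d}$ and $(s^*)^{-d}$. On the two spheres these are the laws of the directions of uniform points in the unit balls of $s$ and $s^*$. Define $T(s)$ as the minimizer of
$$Q(\Sigma)=\frac1p\log\int e^{p\phi_\Sigma}\,d\nu+\frac{\rho_2^2(\Sigma,\Sigma_0)}{Kdh}.\tag{5}$$
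The first term is geodesically convex by Hölder's inequality, so (G1) gives existence and uniqueness.

If $r(s)=0$, then $s=s_\Sigma$ for some $\Sigma$, and we put $T(s)=\Sigma$. For a general profile we put $T(s)=T(\hat s)$, where $\hat s$ is the largest norm below $s$.

**Theorem 2.1** *For each $\eta\in(0,1]$ there are constants $K$ and $C_\eta$, depending only on $\eta$, such that the following hold in every dimension and for all profiles $s,s'$.*

*(1) $T(s\circ A^T)=AT(s)A^T$ for every nonsingular $A$.*

*(2) $\rho(T(s),\Sigma)\le9\rho(s,\Sigma)$ for every $\Sigma\in\mathcal M$. If $r(s)\le1$, the factor $9$ can be replaced by $2+\eta$. In particular, $\rho(s,T(s))\le10\,r(s)$ for every $s$.*

*(3) With $\delta=\rho(s,s')$,*
$$\rho(T(s),T(s'))\le\rho_2(T(s),T(s'))\le C_\eta\min\big\{d\delta,\ \sqrt d\,(\sqrt\delta+\delta)\big\}.$$

For comparison, (1) gives the factor $2$ for an exactly deepest matrix.

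PROOF OF THEOREM 2.1. The map $s\mapsto\hat s$ is monotone, fixes norms, and commutes with positive scalars and linear changes of variable. It therefore does not increase $\rho$ or $r$, and it suffices to treat norms. Part (1) holds because the pilot, the residuals and the two unit balls all transform equivariantly.

*Part (2).* The case $r=r(s)=0$ is trivial. Otherwise assume $\Sigma=I$, and write $T=T(s)$, $a=\rho(T,I)$ and $b=\rho(s,I)$. Note that $h\le r\le b$.

Either $T$ or $T^{-1}$ has a unit eigenvector $v$ with eigenvalue $e^{2a}$, and all its eigenvalues are at least $e^{-2a}$. On the corresponding copy of the sphere, consider the cap $\|u-v\|\le K^{-1/2}$. There $(u^Tv)^2\ge1-1/K$, so concavity of the logarithm gives
$$\phi_T(u)\ge(1-2/K)a-b .$$
The sphere can be covered by at most $(3\sqrt K)^d$ such caps. The density of $\nu$ with respect to the uniform probability on that sphere is at least $e^{-2bd}/2$. Using $h\le\min\{1,b\}$, we obtain
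$$Q(T)\ge(1-2/K)a-b-\frac{2+\log(6\sqrt K)}K\,b .$$

On the other hand, (2) and Lemma 2.3 give
$$Q(T)\le Q(\Sigma_1)\le(7+36/K)b .$$
If $r\le1$, they also give $Q(T)\le Q(\Sigma_*)\le(1+144/K)b$. For $K$ large in terms of $\eta$, we conclude that $a\le9b$ always and $a\le(2+\eta)b$ when $r\le1$. Taking $\Sigma=\Sigma_*$ gives the last claim of part (2).

*Part (3).* Mark the objects belonging to $s'$ with a prime, and assume $r'\le r$. If $r'=0$, part (2) gives $\rho_2(T,T')\le9\sqrt d\,\delta$, which suffices. So let $r'>0$, and put
$$R=\rho_2(T,T'),\qquad R_0=\rho_2(\Sigma_0,\Sigma_0'),\qquad\psi=\phi_{T'}-\phi_T=\phi'_{T'}-\phi'_T .$$
Let $\mu$ and $\mu'$ be the probability measures proportional to $e^{p\phi_T}\nu$ and $e^{p'\phi'_{T'}}\nu'$.

The smooth, geodesically convex function
$$\Sigma\mapsto Kdh\int\phi_\Sigma\,d\mu+\rho_2^2(\Sigma,\Sigma_0)$$
has the same derivative at $T$ as $Kdh\,Q$, so $T$ minimizes it. Apply (G1) to this function at $T'$, and to its primed version at $T$. Adding the two inequalities and using (G2) and $|\psi|\le\rho(T,T')$, we get
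$$2R^2\le Kdh\int\psi\,d(\mu-\mu')+Kd(h-h')\rho(T,T')+2RR_0 .\tag{6}$$

To bound the integral, write $\log(d\mu'/d\mu)=p\psi+\beta+\text{constant}$, where
$$\beta=(p'-p)\phi'_{T'}+p(\phi'_{T'}-\phi_{T'})+\log(d\nu'/d\nu).$$
We have $0\le h-h'\le\delta$ and $p'-p=p(h-h')/h'$. If $h'<h$, then $h'=r'$, and $|\phi'_{T'}|\le10r'$ by part (2). The three terms of $\beta$ are thus bounded in absolute value by $10p\delta$, $p\delta$ and $2d\delta$. Hence $|\beta|\le13p\delta$.

Let $x=\int|d\mu-d\mu'|\le2$. Pinsker's inequality, applied to both Kullback–Leibler divergences, gives
$$p\int\psi\,d(\mu-\mu')=-\mathrm{KL}(\mu\|\mu')-\mathrm{KL}(\mu'\|\mu)-\int\beta\,d(\mu-\mu')\le-x^2+13p\delta x .$$
Therefore
$$\int\psi\,d(\mu-\mu')\le\min\{43p\delta^2,\ 26\delta\}.\tag{7}$$

Lemmas 2.1 and 2.2 give $R_0\le Cd\delta$. Since $ph=Kd$, the first bound in (7) turns (6) into
$$2R^2\le43K^2d^2\delta^2+(K+C)d\delta R .$$
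Thus $R\le C_\eta d\delta$.

Now suppose $\delta\le1$. The same lemmas give $R_0\le C\sqrt{d\delta}$. The middle term of (6) vanishes unless $r'<1$, and in that case $\rho(T,T')\le10r+\delta+10r'\le31$. The second bound in (7) then gives
$$2R^2\le57Kd\delta+CR\sqrt{d\delta},$$
so $R\le C_\eta\sqrt{d\delta}$. For $\delta>1$, apply this estimate to $\lceil\delta\rceil$ equal pieces of the path (3). □

### 2.4 Large and finite sample behavior

From now on take $\eta=1$ and put $V^*(F)=T(s_F)$. Let $F_n$ be the empirical distribution. The *uniform breakdown point* of $\sigma$ at a sample is the smallest fraction of replaced observations that can drive some projected scale arbitrarily close to $0$ or $\infty$.

**Corollary 2.1** *On the distributions satisfying (C1), $V^*$ has the following properties.*

*(1) It is affine equivariant and $10$-deep, and $V^*(F)=\Sigma$ whenever $s_F=s_\Sigma$.*

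*(2) For fixed $F$, if $\sup_{\|u\|=1}|\sigma(F_{nu})-\sigma(F_u)|$ tends to zero almost surely, or is $O_p(n^{-1/2})$, then the same is true of $\rho_2(V^*(F_n),V^*(F))$.*

*(3) If $G=(1-t)F+tP$ and $\rho(s_F,s_G)\le\gamma t$, then $\rho_2(V^*(F),V^*(G))\le C\gamma dt$.*

*(4) Its replacement breakdown point is at least the uniform breakdown point of $\sigma$.*

PROOF OF COROLLARY 2.1. The profile of $AX+b$ is $s_F\circ A^T$, so (1) follows from parts (1) and (2) of Theorem 2.1. Under (C1), the hypotheses in (2) carry over to $\rho(s_{F_n},s_F)$. Below the uniform breakdown point, the contaminated profiles stay at bounded distance from the original one. Statements (2)–(4) now follow from Theorem 2.1(3). □

**Remark 2.1** (i) No ellipticity, moment condition or uniqueness of the deepest matrix is needed.

(ii) With Tyler's modified median absolute deviation [22], the breakdown point at samples in general position reaches Davies' upper bound $\lfloor(n-d+1)/2\rfloor/n$ [5].

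## 3 Limits to the stability of scatter functionals

In this section $\sigma$ is the median absolute deviation (MAD), normalized to equal one at $N(0,1)$. Write $\Phi_d=N(0,I_d)$. The contamination neighborhood and the halfspace distance are
$$\mathcal N_\varepsilon=\{(1-\varepsilon)\Phi_d+\varepsilon P:\ P\text{ any distribution}\},\qquad\Delta(F,G)=\sup_{u,t}|F_u(t)-G_u(t)| .$$
The halfspace distance is at most the total variation distance $\mathrm{TV}(F,G)$.

### 3.1 Two lemmas

Call $F$ *regular* if $\Delta(F,\Phi_d)\le1/10$ and, for every unit $u$, $F_u$ gives each interval $J\subset[-3,3]$ mass at least $c_0|J|$. With a small enough absolute constant $c_0$, the following laws are regular:

- every member of $\mathcal N_{1/10}$;
- every mixture $F$ of laws $N(x,I/2)$ with $\Delta(F,\Phi_d)\le1/10$.

In the second case $F_u([-2,2])>3/4$, so more than half of the mixing weight has $|u^Tx|\le4$, which bounds the density below. This case includes $N(0,\Sigma)$ with $\|\Sigma-I\|\le1/10$, for which $\Delta(N(0,\Sigma),\Phi_d)\le\|\Sigma-I\|$.

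**Lemma 3.1** *Let $F$ be regular. If $G$ is regular, or if $\Delta(F,G)\le c_0/20$, then $\rho(s_F,s_G)\le C\Delta(F,G)$.*

PROOF OF LEMMA 3.1. Let $\|u\|=1$. Comparison with $N(0,1)$ puts the median of $F_u$ in $[-0.26,0.26]$ and its unnormalized MAD in $[3/8,2]$. Suppose $\delta=\Delta(F,G)\le c_0/20$. The lower bound on interval masses shows that the two medians differ by at most $\delta/c_0$. Interval probabilities differ by at most $2\delta$, so the unnormalized MADs differ by at most $2\delta/c_0$. This proves the claim for such $\delta$. For larger $\delta$ and regular $G$, both unnormalized MADs lie in $[3/8,2]$, and the claim follows by enlarging $C$. □

The next lemma is a fingerprinting inequality of the type used in [11, 15, 18]. We prove the version needed here. For symmetric $A$, let $E_A$ refer to independent $X_1,\dots,X_m\sim N(0,I+A)$. Write $X=(X_1,\dots,X_m)$, and obtain $X^{(k)}$ by replacing the first $k$ vectors with independent copies.

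**Lemma 3.2** *Let $0<\tau\le1/2$. Let $\widehat A(X)$ be a bounded, measurable, permutation invariant statistic with values in the symmetric matrices. Suppose that $E_A\|\widehat A-A\|\le\tau/12$ whenever $\|A\|\le\tau$. Then for some such $A$ and all $1\le k\le m$,*
$$E_A\|\widehat A(X)-\widehat A(X^{(1)})\|^2\ge\Big(\frac d{12m}\Big)^2,\qquad E_A\|\widehat A(X)-\widehat A(X^{(k)})\|_F^2\ge k\Big(\frac d{12m}\Big)^2 .$$

PROOF OF LEMMA 3.2. The symmetric matrices, with the trace inner product, have dimension $N=d(d+1)/2$. Give $A$ the prior density $\pi(A)\propto\det(\tau^2I-A^2)^d$ on $\{\|A\|<\tau\}$, and put
$$W=-\nabla\log\pi=2dA(\tau^2I-A^2)^{-1}.$$
Since $\pi$ vanishes on the boundary, $E_\pi\operatorname{div}f=E_\pi\langle f,W\rangle$ for every smooth vector field $f$. In particular $E_\pi\langle A,W\rangle=N$. A comparison of eigenvalues gives $\tau\|W\|_1\le2d^2+\langle A,W\rangle$, so $E_\pi\|W\|_1\le3d^2/\tau$.

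For $f(A)=E_A\widehat A$ it follows that
$$E_\pi\operatorname{div}f=N+E_\pi\langle f(A)-A,W\rangle\ge d^2/4 .$$
Fix $A$ with $\operatorname{div}f(A)\ge d^2/4$. Put $\Sigma=I+A$ and $Z_i=\Sigma^{-1/2}X_i$. The score of $X_i$ is
$$S_i=\tfrac12\Sigma^{-1/2}(Z_iZ_i^T-I)\Sigma^{-1/2}.$$
It has mean zero and satisfies $\|S_i\|_F\le\|S_i\|_1\le\|Z_i\|^2+d$. Hence $E_A\|S_i\|_1^2\le9d^2$.

Now $\operatorname{div}f(A)=\sum_iE_A\langle\widehat A,S_i\rangle$, and $\widehat A(X^{(k)})$ is independent of $S_1,\dots,S_k$. By permutation invariance,
$$E_A\Big\langle\widehat A(X)-\widehat A(X^{(k)}),\ \sum_{i\le k}S_i\Big\rangle\ge\frac{kd^2}{4m}.$$
For the first claim take $k=1$, and use the duality of the operator and trace norms with the Cauchy–Schwarz inequality. For the second use $E_A\|\sum_{i\le k}S_i\|_F^2\le9kd^2$. □

Below, $\tilde X_i$ is $X_i$ rounded to a fixed lattice with error at most $1/m$, and $P_X$ is the empirical law of the $\tilde X_i$. The rounding makes every function of $P_X$ measurable. Halfspaces have VC dimension $d+1$. The VC inequality [23, Section 8.3] and the bounded differences inequality show that $\Delta_m=\Delta(P_X,N(0,I+A))$ satisfies
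$$E_A\Delta_m\le C\sqrt{d/m},\qquad P_A\big(\Delta_m>C\sqrt{d/m}\big)\le e^{-d}\qquad(\|A\|\le1/2).\tag{8}$$

We shall also use that, on a set of matrices with eigenvalues between two positive absolute constants,
$$\rho(\Sigma,\Sigma')\asymp\|\Sigma-\Sigma'\|,\qquad\rho_2(\Sigma,\Sigma')\asymp\|\Sigma-\Sigma'\|_F,\tag{9}$$
with absolute implied constants.

### 3.2 The optimal modulus of continuity

In the next theorem $V$ need not be equivariant, and it may use any feature of $F$.

**Theorem 3.1** *Let $d\ge1$, $B\ge1$ and $0<\varepsilon\le1/10$, and let $V$ be $B$-deep on $\mathcal N_\varepsilon$.*

*(1) For every $\delta>0$ there are $F,G\in\mathcal N_\varepsilon$ with $\mathrm{TV}(F,G)\le\delta$ and*
$$\rho(V(F),V(G))\ge c\min\{d\delta,\ B^{-5}\varepsilon\}.$$

*(2) For every $0<\delta\le\varepsilon/B$ there are $F,G\in\mathcal N_\varepsilon$ with $\mathrm{TV}(F,G)\le\delta$ and*
$$\rho_2(V(F),V(G))\ge c\min\big\{d\delta,\ \sqrt{B^{-5}\varepsilon d\delta}\big\}.$$

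PROOF OF THEOREM 3.1. We use a normal sample as the contamination and show that a deep functional must estimate its covariance. Put $\theta=\varepsilon/B$ and
$$F_X=(1-\theta)\Phi_d+\theta P_X\in\mathcal N_\varepsilon,\qquad\widehat A(X)=\{V(F_X)-I\}/\theta .$$
By (1) and Lemma 3.1, $\rho(V(F_X),I)\le CB\theta\le C$. Thus $\widehat A$ is bounded and (9) applies.

Let $\|A\|\le\tau\le1/2$. The function $a\mapsto\Phi(t/\sqrt{1+a})$, with $\Phi$ the standard normal distribution function, has a bounded second derivative on $[-1/2,1/2]$, uniformly in $t$. Taylor's formula at $a=u^TAu$ and at $\theta a$ gives
$$\Delta\big((1-\theta)\Phi_d+\theta N(0,I+A),\ N(0,I+\theta A)\big)\le C\theta\tau^2 .$$
By (1) and Lemma 3.1, it follows that $\rho(V(F_X),I+\theta A)\le CB\theta(\Delta_m+\tau^2)$. By (8) and (9), for an absolute constant $C_1\ge1$,
$$E_A\|\widehat A-A\|\le C_1B\big(\sqrt{d/m}+\tau^2\big).$$

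Choose $\tau=1/(24C_1B)$ and $m_0=\lceil d\tau^{-4}\rceil\le CB^4d$. Lemma 3.2 applies for every $m\ge m_0$. For a suitable $A$ it gives
$$\{E_A\rho^2(V(F_X),V(F_{X^{(1)}}))\}^{1/2}\ge\frac{c\theta d}m,\qquad\{E_A\rho_2^2(V(F_X),V(F_{X^{(k)}}))\}^{1/2}\ge\frac{c\theta d\sqrt k}m .\tag{10}$$
On the other hand, $\mathrm{TV}(F_X,F_{X^{(k)}})\le k\theta/m$ for every realization.

For part (1) take $m=\max\{m_0,\lceil\theta/\delta\rceil\}$. This choice also proves part (2) when $\delta<\theta/m_0$. When $\theta/m_0\le\delta\le\theta$, take $m=m_0$ and $k=\lfloor m_0\delta/\theta\rfloor$. □

Define
$$\omega_V(\varepsilon,\delta)=\sup\{\rho(V(F),V(G)):\ F,G\in\mathcal N_\varepsilon,\ \Delta(F,G)\le\delta\},$$
and define $\omega_{2,V}$ in the same way with $\rho_2$.

**Corollary 3.1** *Fix $B\ge10$. For $d\ge1$, $0<\varepsilon\le1/10$ and $0<\delta\le1$,*
$$\inf_{V\ B\text{-deep}}\omega_V(\varepsilon,\delta)\asymp\min\{\varepsilon,d\delta\},\qquad\inf_{V\ B\text{-deep}}\omega_{2,V}(\varepsilon,\delta)\asymp\min\{d\delta,\sqrt{d\delta}\}.$$
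*The implied constants depend only on $B$ in the first relation, and only on $B$ and $\varepsilon$ in the second. The functional $V^*$ attains both orders, and $\Delta$ may be replaced by $\mathrm{TV}$.*

*Moreover, every map from profiles to $\mathcal M$ that sends each $s_\Sigma$ to $\Sigma$ has $\rho$-Lipschitz constant at least $cd$.*

PROOF OF COROLLARY 3.1. The lower bounds follow from Theorem 3.1 and monotonicity in $\delta$. The upper bounds follow from Theorem 2.1 and Lemma 3.1, which also give $\rho(V^*(F),I)\le C\varepsilon$ on $\mathcal N_\varepsilon$.

A map as in the last statement, with Lipschitz constant $\Lambda$, defines a $(\Lambda+1)$-deep functional. Its modulus is at most $C\Lambda\delta$ by Lemma 3.1. Letting $\delta\to0$ in Theorem 3.1(1) gives $\Lambda\ge cd$. □

### 3.3 Sample size away from the model

Let $F\in\mathcal N_\varepsilon$, $\varepsilon\le1/10$, and $n\ge Cd$. The VC inequality and Lemma 3.1 give $\rho(s_{F_n},s_F)\le C\sqrt{d/n}$ with probability at least $1-e^{-d}$. On this event the whole depth function is estimated within $C\sqrt{d/n}$, and Theorem 2.1 gives
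$$\rho(V^*(F_n),I)\le C\Big(\varepsilon+\sqrt{\frac dn}\Big),\qquad\rho_2(V^*(F_n),V^*(F))\le C\min\Big\{\sqrt{\frac{d^3}n},\ \sqrt d\Big(\frac dn\Big)^{1/4}\Big\}.\tag{11}$$
Thus $n/d\to\infty$ suffices to estimate the depth uniformly, and to estimate $V^*(F)$ in the averaged distance $\rho_2/\sqrt d$. In the distance $\rho$ it does not suffice, for any deep functional and any estimator.

**Theorem 3.2** *Under the assumptions of Theorem 3.1, let $n\le d\log d/(2\varepsilon)$. Every estimator $\widehat V$ based on $n$ independent observations from $F$ satisfies*
$$\sup_{F\in\mathcal N_\varepsilon}\{E_F\,\rho^2(\widehat V,V(F))\}^{1/2}\ge cB^{-5}\varepsilon .$$

For fixed $B$, this is the order of error attained by the constant estimator $I$.

PROOF OF THEOREM 3.2. Take $m=m_0\ge d$ and $A$ as in (10), and draw $X$ from its law under $A$. Generate a sample from $F_X$ using independent labels, also independent of $X$. A label equals $i\in\{1,\dots,m\}$ with probability $\theta/m$, and then the observation is $\tilde X_i$. Otherwise the observation is a fresh standard normal vector.

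Let $U$ be the number of unused labels in $\{1,\dots,m\}$. Then
$$EU=m(1-\theta/m)^n\ge me^{-2n\theta/m}\ge m/d\ge1 .$$
The indicators of unused labels are negatively correlated. Hence $EU^2\le(EU)^2+EU$, and $P(U>0)\ge1/2$.

On $\{U>0\}$, obtain $X'$ from $X$ by resampling the vector with the first unused label. Otherwise put $X'=X$. This changes neither the observed sample nor the joint law of the vectors and the labels. By the triangle inequality in $L_2$, twice the supremum in the theorem is at least
$$\big\{E\,1_{\{U>0\}}\,\rho^2(V(F_X),V(F_{X'}))\big\}^{1/2}.$$
Given labels with $U>0$, the pair $(F_X,F_{X'})$ has the law of $(F_X,F_{X^{(1)}})$. By (10), the last display is at least $c\theta d/m_0\ge cB^{-5}\varepsilon$. □

### 3.4 Arbitrary Fisher consistent functionals

For location, a dimension-free modulus exists. Minty [14] proved that a $1/2$-Hölder map from a subset of any metric space into a Hilbert space extends to the whole space with the same constant. Applied to $N(\mu,I)\mapsto\mu$ for $\|\mu\|\le1$, this gives a location functional with modulus $C\sqrt\Delta$. For scatter there is no such functional, even if depth and equivariance are given up.

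**Theorem 3.3** *Let $0<\varepsilon\le1/10$. For each $d$, let $V_d$ map $\{F:\Delta(F,\Phi_d)\le\varepsilon\}$ into $\mathcal M$, with $V_d(N(0,\Sigma))=\Sigma$ whenever $\|\Sigma-I\|\le\varepsilon$. There is no nondecreasing function $\omega$ with $\omega(0+)=0$ such that*
$$\rho(V_d(F),V_d(G))\le\omega(\Delta(F,G))$$
*for all $d$ and all regular $F,G$ in the domain. The same holds with $\rho(s_F,s_G)$ in place of $\Delta(F,G)$.*

PROOF OF THEOREM 3.3. By Lemma 3.1 it suffices to treat $\Delta$. Suppose that $\omega$ exists. Let $m=\kappa d$ for an integer $\kappa$, let $\|A\|\le\varepsilon$, and put
$$G_X=\frac1m\sum_{i=1}^mN\big(\tilde X_i/\sqrt2,\ I/2\big).$$
Scaling preserves $\Delta$ and convolution does not increase it. By (8), with probability at least $1-e^{-d}$,
$$\Delta(G_X,N(0,I+A/2))\le C/\sqrt\kappa .\tag{12}$$

Choose $\kappa$ large, depending only on $\varepsilon$ and $\omega$. Then (12) implies that $G_X$ lies in the domain and is regular. By Fisher consistency and the assumed modulus, it also implies
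$$\|2\{V_d(G_X)-I\}-A\|\le\varepsilon/24 .$$
Let $\widehat A=2\{V_d(G_X)-I\}$ when this matrix is defined and has norm at most one, and let $\widehat A=0$ otherwise. Then $E_A\|\widehat A-A\|\le\varepsilon/24+2e^{-d}$. For large $d$, Lemma 3.2 therefore applies with $\tau=\varepsilon$.

Both $X$ and $X^{(1)}$ satisfy (12) with probability at least $1-2e^{-d}$, and $\Delta(G_X,G_{X^{(1)}})\le1/m$. Lemma 3.2 and (9) give
$$(12\kappa)^{-2}\le C\,\omega\big(1/(\kappa d)\big)^2+8e^{-d}.$$
The right side tends to zero as $d\to\infty$, which is a contradiction. □

A metric space is an *absolute uniform retract* if every metric space containing it as a closed subset admits a uniformly continuous retraction onto it. The unit balls of $\ell_2$, $c_0$ and $\ell_\infty$ have this property [1, Chapter 1]. Kalton [10] constructed a subspace of $L_1$ whose ball does not. Theorem 3.3 supplies two classical examples, which we have not found recorded.

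**Corollary 3.2** *Neither the unit ball of the compact operators on $\ell_2$ nor that of the bounded operators on $\ell_2$ is an absolute uniform retract.*

PROOF OF COROLLARY 3.2. Embed the ball $\mathbb B$ isometrically in a space $\ell_\infty(\Gamma)$, and suppose that there is a uniformly continuous retraction onto it. View $d\times d$ matrices as operators on the first $d$ coordinates of $\ell_2$.

For $\|\Sigma-I\|\le1/2$, the map $N(0,\Sigma)\mapsto2(\Sigma-I)\in\mathbb B$ is $C$-Lipschitz for $\Delta$. This follows by evaluating the projected distribution functions at $t=1$. Extend the map coordinatewise to a $C$-Lipschitz map from all distributions on $\mathbb R^d$ into $\ell_\infty(\Gamma)$. Apply the retraction, and take the real symmetric part of the leading $d\times d$ block. Call the result $\Psi_d(F)$.

Then $V_d=I+\Psi_d/2$ satisfies the hypothesis of Theorem 3.3. By (9) it has a modulus independent of $d$, which is impossible. □

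## 4 Concluding Remarks

Giving up a constant factor in outlyingness yields a projection based scatter estimator that is affine equivariant, has dimension-free bias, keeps the uniform breakdown point of its scale, and is Lipschitz wherever (C1) holds. Its Lipschitz constant has the optimal order $d$. With the MAD, its modulus of continuity on contamination neighborhoods of the normal is optimal in order among nearly deepest functionals.

Three questions remain. First, the sample size needed to estimate some nearly deepest functional in $\rho$, uniformly on a fixed contamination neighborhood, lies between the orders $d\log d$ and $d^3$ by Theorem 3.2 and (11). We have not closed this gap. Second, we have not derived a limit law for $V^*(F_n)$. Third, although (5) is geodesically convex, it involves integrals over all directions, and we make no claim that $V^*$ can be computed in polynomial time.
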